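\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\Price}{Price}

\title{The Price of Tuning the Fast Gradient Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adaptive methods now match the worst-case bound of Nesterov's method without knowing the strong convexity parameter $\mu$. We ask whether any method can match its actual iteration count when the momentum is tuned for the problem at hand, and we determine the optimal overhead up to logarithmic factors. At accuracy $\eps$ and condition number $\kappa$, it is $\min\{\eps^{-1/4},\sqrt\kappa\}$ when the momentum is tuned in a subinterval of $[0,1/3]$, and $\min\{\eps^{-1/2},\sqrt\kappa\}$ as soon as the interval extends beyond $1/3$. In the second case, the tuned method can stop at the exact minimizer after $O(\log\kappa)$ iterations while a randomized method that knows $f^*$, $\mu$ and $L$ needs $\Omega(\sqrt\kappa)$ oracle calls. We also show that exhaustive search is optimal at high accuracy. Matching a tuned run of length $N$ takes $\Theta(mN)$ calls for a grid of $m$ momenta, and $\Theta(N^2)$ calls for the restart period.
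\end{abstract}

\section{Introduction}
Consider the problem
\begin{equation}
\min f(x)
\end{equation}
over a Euclidean space, where $f$ is $L$-smooth and $\mu$-strongly convex, with condition number $\kappa=L/\mu$. The fast gradient method turns a value $\hat\mu$ of the strong convexity parameter into a momentum $\beta=(1-\sqrt{\hat\mu/L})/(1+\sqrt{\hat\mu/L})$. With $\hat\mu=\mu$, its iterates satisfy
\begin{equation}\label{eq:fast}
f(y_n)-f^*\le L\big(1-\sqrt{\mu/L}\big)^n\|x_0-x^*\|^2,
\end{equation}
while an increasing momentum schedule that ignores $\mu$ gives
\begin{equation}\label{eq:sub}
f(y_n)-f^*\le 2L\|x_0-x^*\|^2/n^2
\end{equation}
(see \citep{Nest18}). Since $\mu$ is rarely known, and is often pessimistic, $\hat\mu$ is usually tuned.

Much work has gone into removing this step. Oblivious step size rules face lower bounds \citep{Arje16}, but restart schemes recover the complexity in~\eqref{eq:fast} with a logarithmic grid search, and without one when $f^*$ is known \citep{Roul17} or when progress is measured by gradient norms \citep{Lan23}. Barr\'e and d'Aspremont \citep{Barr19} proposed to avoid restarts by estimating $\mu$ online from the Polyak ratio $\|\nabla f\|^2/(2(f-f^*))$. A rate $1-\kappa^{-3/4}$ was then proved for this rule \citep{Barr20}, and local acceleration for a secant rule \citep{Cava25}. Restart-free methods with a global accelerated rate are now available \citep{Kuru26,Bene26}.

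These results compare an adaptive method with a \emph{bound} on the tuned method, and so do the lower bounds on adaptivity in stochastic optimization \citep{Carm24,Khal24}. The ambition in \citep{Barr19} went further. Its authors observe that schemes with the same optimal bound behave very differently as their parameters vary, argue that a local estimate of $\mu$ should beat a fixed one, and test their method against a competitor tuned on each problem. On quadratics, conjugate gradients do match every tuning. Whether anything of the kind is possible on smooth strongly convex functions was, to our knowledge, unknown.

We answer this question. The \emph{price of tuning} is the smallest factor by which a single method exceeds, on every problem, the iteration count of the best momentum for that problem. Our contributions are as follows.
\begin{itemize}
\item We show that the price has a sharp threshold at $\beta=1/3$, that is $\hat\mu=L/4$. Up to logarithmic factors, tuning $\beta$ in an interval $I$ at accuracy $\eps$ has price
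\[
\min\{\eps^{-1/4},\sqrt\kappa\}\ \text{ if } I\subset[0,1/3],\qquad \min\{\eps^{-1/2},\sqrt\kappa\}\ \text{ otherwise.}
\]
The second quantity is the full worst-case complexity of the problem. No estimator of $\mu$, local or not, can therefore replace tuning on all problems.
\item Below the threshold, we attain the optimal price with a method that uses failed runs as a hint on the location of the solution.
\item We show that grid search is optimal at high accuracy, for runs of any length. In particular, the factor $\log\kappa$ that knowledge of $f^*$ removes from worst-case bounds cannot be removed problem by problem.
\end{itemize}
The lower bounds hold for all randomized methods. As usual, they use adversarial functions in large dimension, so they do not contradict the experiments in \citep{Barr19}. The upper bounds count oracle calls, not arithmetic operations.

\subsection*{Notation}
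An \emph{instance} is a function $f$ as above, in any finite dimension, with a point $x_0$ such that $\|x_0-x^*\|\le R$. For $\eps\in(0,1/2]$, an \emph{$\eps$-solution} is a point with gap $f(x)-f^*\le\eps LR^2$. We rescale so that $L=R=1$ and write $T(x)=x-\nabla f(x)$.

A \emph{method} $\mathcal M$ knows $x_0,\mu,L,R,f^*$ and $\eps$, may randomize, and calls an oracle returning $(f(x),\nabla f(x))$ at points of its choice. We write $\cost(\mathcal M,f)$ for the expected number of calls until it queries an $\eps$-solution.

The indicator function and normal cone of a convex set $W$ are $\iota_W$ and $\mathcal N_W$. The letters $c,C$ denote positive constants, which may depend on $I$ in Section~\ref{s:above} and are absolute elsewhere.

\section{Tuning the Momentum in Nesterov Acceleration}
\subsection{APG with a Tuned Strong Convexity Parameter}
Algorithm~\ref{alg:apg} is the accelerated proximal gradient method (APG) of \citep{Barr19} without penalty term. We write $y_n(\beta)$ for its iterates when $\beta_n=\beta$ for all $n$.

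\begin{algorithm}[h]
\caption{APG}\label{alg:apg}
\begin{algorithmic}
\STATE \textbf{Input:} $x_0$, a momentum schedule $(\beta_n)$ in $[0,1]$.
\STATE $y_{-1}=y_0=x_0$.
\FOR{$n\ge0$}
\STATE $x_{n+1}=y_n+\beta_n(y_n-y_{n-1})$
\STATE $y_{n+1}=T(x_{n+1})$
\ENDFOR
\end{algorithmic}
\end{algorithm}

For $I\subset[0,1]$, let $N_I(f)$ be the least $n\ge1$ such that $y_n(\beta)$ is an $\eps/2$-solution for some $\beta\in I$. We define
\begin{equation}
\Price(I,\kappa,\eps)=\inf_{\mathcal M}\ \sup_{(f,x_0)}\ \frac{\cost(\mathcal M,f)}{N_I(f)}.
\end{equation}
The factor two between the accuracies is only used in the upper bound. In our lower bounds, the tuned method finds $x^*$ exactly.

We will use the standard inequality
\begin{equation}\label{eq:energy}
f(y_{n+1})+\tfrac12\|y_{n+1}-y_n\|^2\le f(y_n)+\tfrac{\beta_n^2}2\|y_n-y_{n-1}\|^2,
\end{equation}
which is $f(y)\ge f(T(x))+\ip{\nabla f(x)}{y-x}+\frac12\|\nabla f(x)\|^2$ at $y=y_n$ and $x=x_{n+1}$.

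Two simple cases suggest that tuning might be free. First, if $f$ is quadratic, all the points $y_n(\beta)$ lie in the same affine Krylov space, over which conjugate gradients minimize $f$. Second, suppose that APG can be tuned to halve the gap within $N$ iterations from \emph{every} starting point. By~\eqref{eq:energy}, a run with initial gap $\Delta$ has steps of length at most $\sqrt{2\Delta}$. Chaining runs gives $\|x_0-x^*\|\le5N\sqrt\Delta$, so~\eqref{eq:sub} halves the gap in $10N$ iterations with no tuning. We will see that neither observation extends to general instances.

\subsection{Momentum at Most One Third}
For small momentum, nearby parameters produce nearby iterates. The proof adapts the Lyapunov function that Alvarez and Attouch \citep{Alva01} introduced for monotone operators, where the bound $1/3$ appears as a sufficient condition for convergence. Stability in the step size was used for tuning gradient descent in \citep{Gupt17}.

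\begin{lemma}\label{lem:lip}
For $\beta,\beta'\in[0,1/3]$ and $n\le N$,
\[
\|y_n(\beta)-x_0\|\le2\sqrt N\qquad\text{and}\qquad\|y_n(\beta)-y_n(\beta')\|\le4\sqrt N\,|\beta-\beta'|.
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{ap:lip}.
\end{proof}

A coarse grid search thus produces a point close to a solution. We do not know which point it is, and running~\eqref{eq:sub} from each of them would cancel the gain. We use their span instead. The next lemma shows that its dimension enters the cost additively.

\begin{lemma}\label{lem:hint}
Given a subspace $V$ of dimension $D$, a number $B\ge1$ and $\xi\in[0,B]$, there is a procedure that makes at most
\[
C\big(1+D+\xi/\sqrt\eps\big)\log^3(2+D+B/\eps)
\]
calls, and that queries an $\eps$-solution whenever some $\eps/2$-solution $\bar y$ satisfies $\|\bar y-x_0\|\le B$ and $\dist(\bar y,x_0+V)\le\xi$.
\end{lemma}
\begin{proof}
See Appendix~\ref{ap:hint}. As in \citep{Alle17}, large gradients are used for descent and small ones to locate the solution. Here the second task is done by a center of gravity method with an anisotropic Gaussian weight. Centers and line searches were also combined in \citep{Bube16}.
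\end{proof}

\begin{proposition}\label{prop:upper}
Let $I\subset[0,1/3]$ be an interval. There is a deterministic method whose cost on every instance is at most
\[
C\big(N+N^{3/4}\eps^{-1/4}\big)\log^3(N/\eps),\qquad\text{where }N=N_I(f).
\]
\end{proposition}
\begin{proof}
For $N=1,2,4,\dots$, put $h=\min\{1/2,(N\eps)^{1/4}\}$ and choose at most $1+1/h$ points of $I$ so that every $\beta\in I$ is within $h$ of one of them. Run $N$ iterations of APG for each, and let $V$ be the span of all the vectors $y_n-x_0$. Apply Lemma~\ref{lem:hint} with $B=2\sqrt N$ and $\xi=4h\sqrt N$. The cost of the runs, $\dim V$ and $\xi/\sqrt\eps$ are all $O(N+N^{3/4}\eps^{-1/4})$. By Lemma~\ref{lem:lip}, the procedure succeeds once $N\ge N_I(f)$.
\end{proof}

\subsection{Hiding the Minimizer}\label{s:hide}
We now describe the functions used in all our lower bounds. They are Moreau envelopes
\[
f(x)=\min_y\ \phi(y)+\tfrac12\|x-y\|^2,
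\]
so that $T=\prox_\phi$ and $\phi$ need not be smooth (Lemma~\ref{lem:env}). The variable has three blocks. The \emph{clock} $s$ tells the function how far a run has gone. The block $u\in\reals^d$ carries a classical hard problem \citep{Nemi83,Guzm15}, randomly rotated as in \citep{Wood16}. The \emph{key} $z\in\reals^d$ opens a shortcut to the solution of that problem.

Fix an integer $k\ge1$ and radii $0<\bar r\le r$. Write $w=(z,u)$ and $W=\{w:\|z\|\le r,\ \|u\|\le\bar r\}$. Let $e_1,\dots,e_{2k}$ be a uniformly random orthonormal family in $\reals^d$ and set
\[
\theta_i=3\lambda(2k+1-i),\qquad u^*=\sum_{i=1}^{2k}\theta_ie_i,\qquad H(u)=\lambda\max_{i\le 2k}\big(\theta_i-\ip{e_i}{u}\big),
\]
where $\lambda>0$ is chosen so that $\|u^*\|=\bar r$.

Let $q(s)$ be a deterministic closed $\gamma$-strongly convex function with minimizer $s^*$. A \emph{gate} is a closed convex set $S_a$ of clock values together with a finite convex function $h_a(w)$. We use finitely many gates, always including the final gate
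\[
S_*=\{s^*\},\qquad h_*(z,u)=3r\|z\|+H(u),
\]
which satisfies $h_*\le4r^2$ on $W$. We define
\begin{equation}\label{eq:phi}
\phi(s,w)=q(s)+\frac\nu2\|w\|^2+\iota_W(w)+\max\Big\{0,\ \max_a\Big[h_a(w)-\frac\gamma4\dist(s,S_a)^2\Big]\Big\}.
\end{equation}
We call the term in square brackets the \emph{bracket} of gate $a$. We require the sets $S_a$ to be at mutual distance at least $\rho$, and
\begin{equation}\label{eq:cond}
h_a\le12r^2\ \text{ on }W,\qquad r^2\le\frac{\gamma\rho^2}{200},\qquad0<\nu\le\min\Big\{\frac\gamma2,\frac1{36k^2}\Big\}.
\end{equation}
For $w\in W$, the bracket of gate $a$ is then negative whenever $\dist(s,S_a)\ge\rho/2$. The next lemma shows that the gates steer $w$ without disturbing the clock. Superscripts denote blocks.

\begin{lemma}\label{lem:step}
The function $\phi$ is $\nu$-strongly convex, with minimizer $x^*=(s^*,0,u^*)$. Let $x$ be any point and $s=\prox_q(x^s)$.
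\begin{enumerate}
\item[(i)] If $x^w=0$ and $s$ is at distance at least $\rho/2$ from every gate, then $T(x)=(s,0)$.
\item[(ii)] If $s\in S_a$, $w\in W$, $h_a(w)\ge0$ and $x^w-(1+\nu)w\in\partial h_a(w)+\mathcal N_W(w)$, then $T(x)=(s,w)$.
\item[(iii)] If $s=s^*$, $\|x^z\|\le3r$ and $x^u=(1+\beta)u^*$ with $\beta\ge0$, then $T(x)=x^*$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{ap:step}.
\end{proof}

We declare each gate other than the final one to be \emph{visible} or \emph{secret}. Visible gates must be independent of $(e_i)$, with $h_a$ a function of $z$ only. Let $\phi_i\le\phi$ be obtained by deleting the secret gates and keeping only the first $i$ terms in $H$. The \emph{blind run} of a method is the run of $k$ calls in which the $i$-th query $\tilde x_i$ is answered using the envelope of $\phi_i$. We write $(\tilde s_i,\tilde z_i,\tilde u_i)=\prox_{\phi_i}(\tilde x_i)$. From now on, $o(1)$ refers to $d\to\infty$ with all other parameters fixed, uniformly over methods.

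\begin{lemma}\label{lem:blind}
Suppose that, with probability at least $3/4-o(1)$, all secret brackets are negative at the points $(\tilde s_i,\tilde z_i,\tilde u_i)$, $i\le k$. Then for $d$ large enough, with probability at least $1/2$, the first $k$ queries of the method on $f$ all have gap at least $\bar r^2/(36k^2)$.
\end{lemma}
\begin{proof}
See Appendix~\ref{ap:blind}.
\end{proof}

\subsection{Momentum Above One Third}\label{s:above}
We will create the key at the second iteration, in a gate that only a short interval of momenta can reach. To escape $k$ queries this gate must have width of order $1/k$, and convexity then limits the key to the same size. With $\bar r\approx1/k$, Lemma~\ref{lem:blind} gives a gap of order $k^{-4}$.

To reach $k^{-2}$, the key has to grow without being seen. A gate that sends it to $\zeta$ by applying a subgradient $g$ has $h(z)=\ip g{z-\zeta}$. This is negative at all $z$ orthogonal to $g$ exactly when $\ip g\zeta>0$. For a planar key $\zeta_n=\omega^n$ and $\nu=0$, this condition reads
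\begin{equation}\label{eq:omega}
\mathrm{Re}\Big(\frac{1+\beta}\omega-\frac\beta{\omega^2}\Big)>1.
\end{equation}

\begin{lemma}\label{lem:spiral}
For every $\beta\in[0,1)$, inequality~\eqref{eq:omega} has a solution $\omega\in(0,1)$. If $\beta>1/3$, it has a complex solution with $|\omega|>1$ and $\mathrm{Re}(\omega^{-2})\ge0$.
\end{lemma}
\begin{proof}
For real $\omega$, the difference of the two sides is $(1-\omega)(\omega-\beta)/\omega^2$. For $\omega=e^{i\vartheta}$ it is $(1-\cos\vartheta)(2\beta\cos\vartheta+\beta-1)$, which is positive for small $\vartheta>0$ when $3\beta>1$. Now increase $|\omega|$ slightly.
\end{proof}

Attia and Koren \citep{Atti21} discovered that Nesterov's method can amplify perturbations exponentially on convex functions. Planar cycles and spirals serve as worst cases for fixed momentum methods in \citep{Gouj23,Poku26}. Here the instability helps the tuned method, and yields a lower bound for all the others.

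\begin{proposition}\label{prop:lower}
Let $I\subset[0,1]$ be an interval with nonempty interior and $k\ge2$. There is a random instance with condition number at most $Ck^2$ such that
\begin{enumerate}
\item[(a)] $y_N(\beta)=x^*$ for every $\beta$ in a random subinterval of $I$ of length at least $c/(kN^4)$,
\item[(b)] for every method, with probability at least $1/2$, the first $k$ queries all have gap above $\eps_k$,
\end{enumerate}
with $N=4$ and $\eps_k=ck^{-4}$. If $I\not\subset[0,1/3]$, the same statement holds with $N\le C\log k$ and $\eps_k=ck^{-2}(\log k)^{-6}$.
\end{proposition}
\begin{proof}
See Appendix~\ref{ap:lower}.
\end{proof}

The interval in (a) is as long as it can be, up to logarithmic factors, since grid search would find an interval of length $CN/k$ within $k$ calls. We can now state our main result.

\begin{theorem}\label{th:main}
Let $I\subset[0,1]$ be an interval with nonempty interior. Put $p=1/4$ if $I\subset[0,1/3]$ and $p=1/2$ otherwise. For all $\kappa\ge1$ and $\eps\in(0,1/2]$,
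\[
\frac{c\,\min\{\eps^{-p},\sqrt\kappa\}}{\log^4(1/\eps)}\ \le\ \Price(I,\kappa,\eps)\ \le\ C\min\{\eps^{-p},\sqrt\kappa\}\log^3(1/\eps).
\]
\end{theorem}
\begin{proof}
For the upper bound, interleave the methods behind~\eqref{eq:fast} and~\eqref{eq:sub} and, if $p=1/4$, that of Proposition~\ref{prop:upper}. Its logarithm is $O(\log(1/\eps))$ unless $N_I(f)\ge1/\eps$, in which case~\eqref{eq:sub} already gives a bounded ratio.

For the lower bound, take the largest $k\ge2$ with $\eps_k\ge\eps$ and $Ck^2\le\kappa$ in Proposition~\ref{prop:lower}. Every method has cost at least $k/2$ on some instance with $N_I(f)\le N$, which gives the claim. If there is no such $k$, the claim follows from $\Price\ge1$, which holds because $N_I(f)=1$ for $f=\|\cdot\|^2/2$.
\end{proof}

\section{Optimality of Grid Search}
The tuned runs in Proposition~\ref{prop:lower} are short. One could hope that long runs over a fixed grid are easier to match, by sharing work between candidates or by discarding bad ones early. We show that neither helps in general.

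We treat arbitrary momentum schedules, provided that a simple function tells them apart. For $a>0$ and $t^*\in[1/4,1)$, define the scalar clock
\begin{equation}\label{eq:clock}
q_{a,t^*}(t)=\tfrac a2t^2+\iota_{[t^*,\infty)}(t).
\end{equation}
Given $m$ schedules, let $t_{j,n}$ be the iterates $y_n$ of schedule $j$ on the envelope of~\eqref{eq:clock}, started at $1$. We say that the schedules are \emph{$(n_0,\sigma)$-separated}, with $0<\sigma\le1$, if $a\ge n_0^{-2}$ and $t^*$ can be chosen so that, for every $j$,
\begin{itemize}
\item $t_{j,n_0}=t^*$, and
\item there is $1\le n_j<n_0$ such that $|t_{j,n_j}-t_{j',n}|\ge\sigma$ for all $(j',n)\ne(j,n_j)$ with $n\ge1$.
\end{itemize}

\begin{proposition}\label{prop:sep}
Consider $m$ schedules that are $(n_0,\sigma)$-separated. Suppose that $N\ge2n_0+2$, $mN\le c\sqrt\kappa$ and $\eps\le c\sigma^2m^{-2}N^{-10}$. Then every method has cost at least $cmN$ on some instance where one of the schedules gives $y_N=x^*$.
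\end{proposition}
\begin{proof}
See Appendix~\ref{ap:sep}. Each schedule collects its own key, one piece per iteration, and only one of the keys opens the shortcut.
\end{proof}

By APG with \emph{restart period} $P$ we mean the schedule $\beta_n=\bar\beta_{n\bmod P}$, where $\bar\beta_0=0$ and $\bar\beta_i=(i-1)/(i+2)$ for $i\ge1$.

\begin{lemma}\label{lem:sep}
Among constant momenta at mutual distance at least $\sigma\le1$, at least half form a $(3,\sigma/60)$-separated family. For $m\ge2$, the restart periods $m,\dots,2m-1$ are $(600m,\sigma_m)$-separated for some $\sigma_m>0$.
\end{lemma}
\begin{proof}
See Appendix~\ref{ap:sepl}.
\end{proof}

\begin{theorem}\label{th:grid}
\begin{enumerate}
\item[(i)] Let $G\subset[0,1]$ consist of $m$ momenta at mutual distance at least $\sigma\le1$. Suppose that $N\ge8$, $mN\le c\sqrt\kappa$ and $\eps\le c\sigma^2m^{-2}N^{-10}$. Every method has cost at least $cmN$ on some instance where $y_N(\beta)=x^*$ for some $\beta\in G$.
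\item[(ii)] Suppose that $N\ge C$, $N^2\le c\sqrt\kappa$, and $\eps$ is small enough in terms of $N$. Every method has cost at least $cN^2$ on some instance where $y_N=x^*$ for some restart period.
\end{enumerate}
Exhaustive search attains both bounds up to a constant factor, without knowing $N$.
\end{theorem}
\begin{proof}
Apply Proposition~\ref{prop:sep} to the families of Lemma~\ref{lem:sep}, with $m=\lfloor(N-2)/1200\rfloor$ in (ii). For the upper bounds, run all candidates and double the horizon until one succeeds. At horizon $N$, all periods $P\ge N$ give the same run, so there are only $N$ periods to try.
\end{proof}

The usual grid $\hat\mu=4^{-j}L$, $0\le j\le\log_4\kappa$, has $\sigma\ge c\kappa^{-1/2}$. For $\eps\le c\kappa^{-6}$, matching its best member therefore takes $\Theta(N\log\kappa)$ calls throughout the range $8\le N\le c\sqrt\kappa/\log\kappa$, even when $f^*$ is known. Part (ii) concerns scheduled restarts. It does not cover the decay parameter of the restart rule triggered by $f^*$ in \citep{Roul17}, whose schedule depends on the function.

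\appendix
\section{Useful Lemmas}
\begin{lemma}\label{lem:env}
Let $\phi$ be proper, closed and $\nu$-strongly convex with $0<\nu\le1$. Its envelope $f$ is $1$-smooth and $\nu/2$-strongly convex, with the same minimizer and minimum. Moreover $T=\prox_\phi$ and $f(x)\ge\phi(T(x))$. If a closed convex $\phi'\le\phi$ agrees with $\phi$ near $\prox_{\phi'}(x)$, the two envelopes agree near $x$.
\end{lemma}
\begin{proof}
Only the last claim is not classical. For $x'$ near $x$, the two functions agree at $\prox_{\phi'}(x')$, by continuity of the proximal map. Since $\phi\ge\phi'$, this point also minimizes $\phi+\frac12\|\cdot-x'\|^2$.
\end{proof}

\begin{lemma}\label{lem:clock}
Run APG from $1$ on the envelope of~\eqref{eq:clock}. The iterates $t_n$ are nonincreasing and stay at $t^*$ once they reach it. The decrements $d_n=t_{n-1}-t_n$ satisfy $d_n\le\beta_{n-1}d_{n-1}+at_n$, with equality if $t_n>t^*$. In particular $t_n\ge1-an^2$.
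\end{lemma}
\begin{proof}
Use induction on $t_n=\max\{t^*,(t_{n-1}-\beta_{n-1}d_{n-1})/(1+a)\}$, which also gives $d_n\le an$.
\end{proof}

\begin{lemma}\label{lem:frame}
Expose at most $k$ vectors of a uniformly random orthonormal family in $\reals^d$, choosing each index from the past and from independent randomness. If $z$ is determined by this history and $v$ is not exposed, then $\mathbb E[\ip vz^2\mid\text{history}]\le\|z\|^2/(d-k)$.
\end{lemma}
\begin{proof}
Given the history, $v$ is uniform on the unit sphere orthogonal to the exposed vectors.
\end{proof}

\begin{lemma}[Gr\"unbaum's inequality]\label{lem:grun}
Under a log-concave probability density, each side of a hyperplane through the mean has probability at least $1/e$.
\end{lemma}
\begin{proof}
See \citep{Lova07}.
\end{proof}

\section{Proofs of Lemmas and Propositions}
\subsection{Proof of Lemma~\ref{lem:lip}}\label{ap:lip}
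Summing~\eqref{eq:energy} gives $(1-\beta^2)\sum_n\|y_n-y_{n-1}\|^2\le2(f(x_0)-f^*)\le1$. Hence
\begin{equation}\label{eq:length}
\sum_{n=1}^N\|y_n-y_{n-1}\|\le\sqrt{9N/8},
\end{equation}
which proves the first claim.

Let $d_n=y_n(\beta)-y_n(\beta')$, $v_n=d_n-d_{n-1}$ and $b_n=(\beta-\beta')(y_n(\beta')-y_{n-1}(\beta'))$. The map $T$ is firmly nonexpansive because $\nabla f$ is cocoercive, so $\|d_{n+1}\|^2\le\ip{d_{n+1}}{d_n+\beta v_n+b_n}$. Equivalently,
\[
\ip{d_{n+1}}{v_{n+1}}\le\beta\ip{d_n}{v_n}+\beta\ip{v_{n+1}}{v_n}+\ip{d_{n+1}}{b_n}.
\]
We have $2\ip{d_n}{v_n}=\|d_n\|^2-\|d_{n-1}\|^2+\|v_n\|^2$ and $2\ip{v_{n+1}}{v_n}\le\|v_{n+1}\|^2+\|v_n\|^2$. So $E_n=\|d_n\|^2-\beta\|d_{n-1}\|^2+2\beta\|v_n\|^2$ satisfies $E_0=0$ and
\[
E_{n+1}\le E_n-(1-3\beta)\|v_{n+1}\|^2+2\|d_{n+1}\|\,\|b_n\|.
\]
Let $M=\max_{n\le N}\|d_n\|$. At a maximizing index, $(1-\beta)M^2\le E_n\le2M\sum_{i<N}\|b_i\|$. By~\eqref{eq:length}, $M\le3\sqrt{9N/8}\,|\beta-\beta'|$. \qed

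\subsection{Proof of Lemma~\ref{lem:hint}}\label{ap:hint}
Take $x_0=0$. Put $\Lambda=\log(2+D+B/\eps)$ and $K=\lceil C_0(1+D+\xi/\sqrt\eps)\Lambda\rceil$, with $C_0$ a large absolute constant. The initial gap is at most $1/2$. We use $O(\log(1/\eps))$ stages, with levels $\delta=2^i\eps\le1$ decreasing to $\eps$. A stage starts from a point $y$ with gap at most $2\delta$ and seeks a point with gap at most $\delta$.

\paragraph{One stage.}
Let $\tau^2=K\delta/(64\log2K)$, so that $\eps/64\le\tau^2\le K$. Let $\pi$ be the centered Gaussian measure with variance $\tau^2+B^2$ on $V$ and $\tau^2$ on $V^\perp$. Start with $Q$ equal to the whole space and repeat the following round.
\begin{enumerate}
\item Let $v$ be the mean of $\pi$ conditioned on $Q$.
\item Find $x\in[y,v]$ such that $f(x)\le f(y)$ and $\ip g{v-x}\ge-\delta/4$, where $g=\nabla f(x)$.
\item Replace $y$ by $x-g$ and query it. End the stage if its gap is at most $\delta$.
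\item If $\|g\|^2\le2\delta/K$, replace $Q$ by $Q\cap\{x':\ip g{x'-v}\le0\}$.
\end{enumerate}
The procedure gives up if a stage has not ended after $2K$ rounds.

\paragraph{Number of calls.}
For step 2, let $\varphi(t)=f(y+t(v-y))$. Take $t=0$ if $\varphi'(0)\ge0$, and $t=1$ if $\varphi'(1)\le0$. Otherwise bisect on the sign of $\varphi'$ until the interval has length at most $\delta/(4\|v-y\|^2)$, and take its left endpoint, where $-\delta/4\le\varphi'\le0$.

By Lemma~\ref{lem:grun}, $\pi(Q)\ge e^{-2K}$ throughout. Jensen's inequality then gives $\exp\ip av\le\exp(2K+(\tau^2+B^2)\|a\|^2/2)$ for every vector $a$, so $\|v\|^2\le4K(\tau^2+B^2)$. Gradient steps do not increase the distance to $x^*$, so $\|y\|$ is also polynomially bounded in $K$ and $B$. A round therefore takes $O(\Lambda)$ calls, and the whole procedure takes $O(K\Lambda^2)$.

\paragraph{Correctness.}
Suppose that $\bar y$ exists and that a stage has not ended after $2K$ rounds. A round without a cut decreases $f(y)$ by more than $\delta/K$, so at least $K$ cuts were made. At each of them $f(x)-f(\bar y)\ge\delta/2$. By convexity and step 2, $\ip g{v-\bar y}\ge\delta/4$, hence
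\[
\ip{g/\|g\|}{v-\bar y}\ge\sqrt{K\delta/32}=\tau\sqrt{2\log2K}.
\]
Let $Q$ be the set after the first $K$ cuts, and let $\pi'$ be the Gaussian measure with mean $\bar y$ and variance $\tau^2$ in all directions. A union bound gives $\pi'(Q)\ge1/2$, while Lemma~\ref{lem:grun} gives $\pi(Q)\le(1-1/e)^K$. By the data processing inequality,
\[
\mathrm{KL}(\pi'\|\pi)\ge\pi'(Q)\log\frac1{\pi(Q)}-\log2\ge\frac K5-\log2.
\]
On the other hand, the formula for the divergence between Gaussian measures gives
\[
\mathrm{KL}(\pi'\|\pi)\le\frac D2\log\Big(1+\frac{B^2}{\tau^2}\Big)+\frac12+\frac{\xi^2}{2\tau^2}
\le\frac D2\log\Big(1+\frac{64B^2}\eps\Big)+\frac12+\frac{32\xi^2\log2K}{K\eps}.
\]
Since $\log2K\le\log C_0+O(\Lambda)$, these bounds are incompatible for $C_0$ large enough. \qed

\subsection{Proof of Lemma~\ref{lem:step}}\label{ap:step}
The function $\|s\|^2-\dist(s,S_a)^2$ is a supremum of affine functions. So $q_a=q-\frac\gamma4\dist(\cdot,S_a)^2$ is $\gamma/2$-strongly convex, and $\phi$ is a maximum of $\nu$-strongly convex functions. If $s\in S_a$, then $\dist(s',S_a)\le\|s'-s\|$ for all $s'$, and strong convexity of $q$ gives $\partial q(s)\subset\partial q_a(s)$.

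In case (i), the maximum in~\eqref{eq:phi} is attained by the term $0$ at the proposed point $y$. In case (ii), it is attained by the bracket of gate $a$. A subgradient of an active function is a subgradient of the maximum, so $x-y\in\partial\phi(y)$, which means $y=T(x)$.

For (iii), apply (ii) to the final gate with $w=(0,u^*)$, where $h_*=0$. The condition on $z$ is $\|x^z\|\le3r$. All terms of $H$ are active at $u^*$, so
\[
-\frac{\lambda}{\sum_i\theta_i}\,u^*\in\partial H(u^*),\qquad\text{with}\quad\frac\lambda{\sum_i\theta_i}\ge\frac1{9k^2}\ge\nu.
\]
The normal cone to the ball at $u^*$ is $\reals_+u^*$, so the condition on $x^u-(1+\nu)u^*=(\beta-\nu)u^*$ holds as well. In particular $T(x^*)=x^*$, so $x^*$ is the minimizer. \qed

\subsection{Proof of Lemma~\ref{lem:blind}}\label{ap:blind}
The value $f^*=q(s^*)+\nu\bar r^2/2$ is deterministic and reveals nothing. Condition on the visible gates and on the randomness of the method. Then $\tilde x_i$ is a function of $e_1,\dots,e_{i-1}$, and $\tilde u_i$ is a function of $e_1,\dots,e_i$. The optimality condition in the block $u$ reads
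\[
(1+\nu+t)\,\tilde u_i=\tilde x_i^u+\lambda\sum_{l\le i}\pi_le_l,\qquad t\ge0,\quad\pi_l\ge0,\quad\sum_l\pi_l\le1.
\]
Thus $\tilde u_i$ is within $\lambda$ of a multiple of $\tilde x_i^u$, and this multiple has norm at most $\bar r+\lambda$. Apply Lemma~\ref{lem:frame} and Chebyshev's inequality to the direction of $\tilde x_i^u$ and to $\tilde u_i$. With probability $1-o(1)$, for all $i\le k$ and $l>i$,
\[
\ip{e_i}{\tilde u_i}<2\lambda\qquad\text{and}\qquad|\ip{e_l}{\tilde u_i}|<\lambda.
\]
Since $\theta_i-\theta_l\ge3\lambda$, every term deleted from $H$ is then strictly smaller at $\tilde u_i$ than the $i$-th term.

If the secret brackets are negative too, $\phi_i$ agrees with $\phi$ near $(\tilde s_i,\tilde z_i,\tilde u_i)$. By Lemma~\ref{lem:env} and induction on $i$, the true run coincides with the blind run. For large $d$, this happens with probability at least $1/2$.

On this event, $H(\tilde u_i)\ge\lambda(\theta_k-2\lambda)\ge3k\lambda^2\ge\bar r^2/(24k^2)$, because $\bar r^2\le72k^3\lambda^2$. The final gate gives $\phi(s,z,u)\ge q(s^*)+H(u)$ everywhere, so
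\[
f(\tilde x_i)-f^*\ge H(\tilde u_i)-\frac{\nu\bar r^2}2\ge\frac{\bar r^2}{36k^2}.
\]
\qed

\subsection{Proof of Proposition~\ref{prop:lower}}\label{ap:lower}
Choose $\beta_0$ in the interior of $I$, with $\beta_0>1/3$ for the second claim. Take the real $\omega$ of Lemma~\ref{lem:spiral} for the first claim and the complex one for the second. By continuity, there is $\tau\in(0,1]$ such that $I_0=[\beta_0,\beta_0+\tau]\subset I$ and the left side of~\eqref{eq:omega} is at least $1+2\tau$ for all $\beta\in I_0$. We fix $N\ge4$ and $\eta>0$ at the end of the proof, and put
\[
\gamma=\frac1{2N^2},\qquad\rho=\frac\gamma8,\qquad\nu=\min\Big\{\tau,\frac\gamma2,\frac1{36k^2}\Big\},\qquad I_1=\Big[\beta_0,\ \beta_0+\frac{\tau\gamma^2}{16}\Big].
\]

\paragraph{The clock.}
Let $t_n(\beta)$ be the iterates of Lemma~\ref{lem:clock} with $a=\gamma$ and $t^*=1/4$. For $1\le n\le N$ and $\beta\in[0,1]$, they lie in $[1/2,1]$ and their decrements are at least $\gamma/2$. The constraint is inactive, so $t_n$ is a polynomial in $\beta$ of degree at most $N$. Markov's inequality for polynomials bounds its derivative on $[0,1]$ by $2N^2=1/\gamma$. Hence $|t_n(\beta)-t_n(\beta_0)|\le\gamma/16$ on $I_1$.

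Take $q=q_{\gamma,s^*}$ with $s^*=t_{N-1}(\beta_0)-\gamma/4$, and $x_0=(1,0,0)$. For every $\beta\in I_1$, the iterates of APG on the envelope of $q$ are $t_1(\beta),\dots,t_{N-1}(\beta),s^*$. Cut $I_1$ into $16k$ equal closed cells and choose one of them, $J$, uniformly at random. Set
\[
S_2=t_2(J),\qquad S_n=t_n(I_1)\quad(3\le n\le N-1).
\]
These sets, $\{s^*\}$ and $\{t_1\}$ are at mutual distance at least $\rho$.

\paragraph{The key.}
Identify $\mathbb C$ with a plane in the block $z$ through a uniformly random isometry, independent of $J$ and $(e_i)$. Put $\zeta_0=\zeta_1=0$ and, for $2\le n\le N-1$,
\[
\zeta_n=\eta\,\omega^{n-2},\qquad g_n(\beta)=(1+\beta)\zeta_{n-1}-\beta\zeta_{n-2}-(1+\nu)\zeta_n.
\]
By the choice of $\tau$,
\begin{equation}\label{eq:mono}
\ip{g_n(\beta)}{\zeta_n}\ge\tau\|\zeta_n\|^2\qquad(3\le n\le N-1,\ \beta\in I_0).
\end{equation}
For $n=3$ the term $-\beta/\omega^2$ is absent, which only helps since $\mathrm{Re}(\omega^{-2})\ge0$.

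Let $r=\max_n\|\zeta_n\|$ and $\bar r^2=\tau\|\zeta_{N-1}\|^2/8$. For $2\le n\le N-1$, define the secret gates
\[
h_n(z,u)=\max_{\beta\in I_0}\ip{g_n(\beta)}{z-\zeta_n}+\mathbf 1_{n=N-1}\,(1+\nu)\ip{u^*}{u^*-u}.
\]
There are no visible gates. On $W$, the first term is at most $10r^2$ and the second is at most $4\bar r^2$. We impose
\begin{equation}\label{eq:sizes}
r\le\frac{\gamma^{3/2}}{120},\qquad\eta\le\frac{\tau\gamma^{7/2}}{2000k}.
\end{equation}
The first inequality ensures~\eqref{eq:cond} and $\|x_0-x^*\|\le1$.

\paragraph{The tuned run.}
Let $\beta\in J$. Lemma~\ref{lem:step}(i) gives $y_1=(t_1,0,0)$. By induction, part (ii) gives $y_n=(t_n(\beta),\zeta_n,0)$ for $2\le n\le N-2$, and then $y_{N-1}=(t_{N-1}(\beta),\zeta_{N-1},u^*)$. Indeed, $h_n$ vanishes at these points. It has there the subgradient $(g_n(\beta),0)$ if $n<N-1$, and $(g_n(\beta),-(1+\nu)u^*)$ if $n=N-1$. Finally, part (iii) gives $y_N=x^*$. Since $J$ has length $\tau\gamma^2/(256k)$, this proves (a).

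\paragraph{The blind run.}
The blind run is independent of $J$ and of the plane. By Lemma~\ref{lem:frame}, the projections of $\tilde z_1,\dots,\tilde z_k$ on the plane tend to zero in probability. By~\eqref{eq:mono} and $4\bar r^2=\tau\|\zeta_{N-1}\|^2/2$, with probability $1-o(1)$ we have
\[
h_n(\tilde z_i,\tilde u_i)<0\quad(3\le n\le N-1),\qquad h_2(\tilde z_i,\tilde u_i)\le3\eta^2
\]
for all $i\le k$. Only the bracket of gate $2$ can then be nonnegative, and this requires $\dist(\tilde s_i,S_2)\le\eta\sqrt{12/\gamma}$.

The map $t_2(\beta)=(1-\beta\gamma)/(1+\gamma)^2$ sends the cells to consecutive intervals of equal length at least $\tau\gamma^3/(512k)$. By~\eqref{eq:sizes}, this length exceeds $\eta\sqrt{12/\gamma}$. Each $\tilde s_i$ is thus close enough to at most four of the $16k$ intervals, and the probability that some $\tilde s_i$ is close enough to $S_2$ is at most $1/4$. Lemma~\ref{lem:blind} now gives (b) for any $\eps_k<\bar r^2/(36k^2)$.

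\paragraph{Parameters.}
For the first claim, take $N=4$ and $r=\eta=\tau\gamma^{7/2}/(2000k)$. Then~\eqref{eq:sizes} holds and $\bar r\ge c/k$.

For the second claim, take $r=\gamma^{3/2}/120$ and $\eta=r|\omega|^{3-N}$. Then~\eqref{eq:sizes} holds if $|\omega|^{N-3}\ge68kN^4/\tau$, which is true for $N=\lceil C\log k\rceil$ with $C$ large enough. Here $\bar r^2\ge cN^{-6}$.

In both cases $\nu\ge c/k^2$, which bounds the condition number by Lemma~\ref{lem:env}. \qed

\subsection{Proof of Proposition~\ref{prop:sep}}\label{ap:sep}
Put $\ell=N-1-n_0\ge N/2$ and $k=\lfloor m\ell/1024\rfloor$. We may assume $k\ge1$, since every cost is at least one. Set
\[
\gamma=\frac1{2N^2},\quad b=\frac\sigma{3N},\quad\rho=\gamma b,\quad r^2=\frac{\gamma\rho^2}{200},\quad\bar r=\frac r8,\quad\nu=\min\Big\{\frac\gamma2,\frac1{36k^2}\Big\}.
\]

\paragraph{A clock for each schedule.}
Fix schedule $j$. For $\alpha\ge0$, define $p_n=0$ for $n<n_j$, $p_{n_j}=b$, and for $n\ge n_j$ let $p_{n+1}$ be the projection on $[0,b]$ of
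\[
\frac{p_n+\beta_n(p_n-p_{n-1})-\alpha}{1+\gamma}.
\]
This sequence is continuous in $\alpha$ and nonincreasing from $n_j$ on. Its decrements up to time $N$ are at most $N(\alpha+\gamma b)$. If $p_N>0$, then
\begin{equation}\label{eq:dec}
p_{n-1}-p_n\ge\alpha\qquad(n_j+2\le n\le N),
\end{equation}
which forces $\alpha<b/2$. So there is a least $\alpha_j\le b/2$ for which $p_N=0$. It satisfies $b\le N^2(\alpha_j+\gamma b)$, that is $\alpha_j\ge\rho$, and~\eqref{eq:dec} holds at $\alpha_j$ by continuity. Write $p_{j,n}$ for the resulting sequence.

Let $q_0$ be the separating clock, which is $2\gamma$-strongly convex. For $s=(t,p)\in\reals\times\reals^m$, with coordinates $p^1,\dots,p^m$, define
\[
q(s)=q_0(t)+\iota_{[0,b]^m}(p)+\sum_j\alpha_jp^j+\frac\gamma2\|p\|^2
+\max\Big\{0,\ \max_j\Big(2b(b-p^j)-\frac\gamma2(t-t_{j,n_j})^2\Big)\Big\}.
\]
This function is $\gamma$-strongly convex. On its domain, the $j$-th term of the maximum is negative when $|t-t_{j,n_j}|\ge\sigma$. Its minimizer is therefore $s^*=(t^*,0)$.

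Started at $(1,0)$ on the envelope of $q$, schedule $j$ has iterates $s_{j,n}=(t_{j,n},p_{j,n}\mathbf 1_j)$, where $\mathbf 1_j$ is the $j$-th coordinate vector. Indeed, for $n\ne n_j$ the term $0$ is active at $s_{j,n}$ and the proximal step is separable. For $n=n_j$ the $j$-th term is active, and the condition on $p^j$ is $-b\in-2b+\alpha_j+\gamma b+\reals_+$, which holds.

We have $s_{j,N}=s^*$. By~\eqref{eq:dec}, the points $s_{j,n}$ with $n_0\le n\le N-1$, together with $s^*$, are at mutual distance at least $\rho$. The iterates with $n<n_0$ are also at distance at least $\rho$ from all these points. For $n>n_j$ this follows from~\eqref{eq:dec}, and for $n\le n_j$ from $t_{j,n}\ge t^*+\sigma$.

\paragraph{The keys.}
For schedule $j$, define $a_{i,i-1}=0$, $a_{i,i}=1$ and $(1+\nu)a_{i,n+1}=a_{i,n}+\beta_n(a_{i,n}-a_{i,n-1})$. Let $\bar a_{i,n}$ be the same sequence with $\nu=0$. For $1\le i\le n\le N$, it is nondecreasing in $n$ and lies in $[1,N]$. Variation of constants gives
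\[
a_{i,n}=\bar a_{i,n}-\nu\sum_{l=i+1}^n\bar a_{l,n}a_{i,l}.
\]
Since $\nu N^2\le1/4$, we get $\max_{i\le l\le n}|a_{i,l}|\le\frac43\bar a_{i,n}$, and then $|a_{i,n}-\bar a_{i,n}|\le\frac13\bar a_{i,n}$. Hence
\begin{equation}\label{eq:resp}
2/3\le a_{i,n}\le2a_{i,N-1}\qquad(i\le n\le N-1).
\end{equation}

Let $v_{j,i}$, for $j\le m$ and $n_0\le i\le N-2$, be a uniformly random orthonormal family in the block $z$, independent of $(e_i)$. Define visible gates by
\[
S_{j,i}=\{s_{j,i}\},\qquad h_{j,i}(z)=2r^2-(1+\nu)\eta_{j,i}\ip{v_{j,i}}z,\qquad\eta_{j,i}=\frac r{2\sqrt\ell\,a_{i,N-1}}.
\]
They satisfy $0\le h_{j,i}\le4r^2$ on $W$. The key of schedule $j$ is $\zeta_j=\frac r{2\sqrt\ell}\sum_iv_{j,i}$, of norm $r/2$. Draw $j^*$ uniformly and independently, and add one secret gate at $\{s_{j^*,N-1}\}$, with
\[
h(z,u)=(1+\nu)\Big(\tfrac12\ip{\zeta_{j^*}}{z-\tfrac12\zeta_{j^*}}+\ip{u^*}{u^*-u}\Big).
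\]
Conditions~\eqref{eq:cond} hold, and $x_0=((1,0),0,0)$ satisfies $\|x_0-x^*\|\le1$.

\paragraph{The tuned run.}
Take $j=j^*$. By Lemma~\ref{lem:step}(i) and (ii), for $n\le N-2$,
\[
y_n=\Big(s_{j,n},\ \sum_{n_0\le i\le n}\eta_{j,i}a_{i,n}v_{j,i},\ 0\Big),
\]
where the second block has norm at most $r$ by~\eqref{eq:resp}. It follows that $x^z_{N-1}=(1+\nu)\zeta_j$. Part (ii) gives $y_{N-1}=(s_{j,N-1},\zeta_j/2,u^*)$, and part (iii) gives $y_N=x^*$.

\paragraph{The blind run.}
Condition on $(e_i)$ and on the randomness of the method. We claim that each call can be answered by exposing at most one new vector $v_{j,i}$. Compute the proximal point $y'$ using only the final gate, truncated as in the blind run, and the visible gates already exposed. If its clock is at distance at least $\rho/2$ from the other visible gates, their brackets are negative and the answer is correct.

Otherwise, expose the unique gate $a$ at distance less than $\rho/2$, and let $y''$ be the new proximal point. Either the bracket of $a$ is nonnegative at $y''$, or it is negative near $y''$, in which case $y''=y'$ by convexity. In both cases the clock of $y''$ is at distance less than $\rho/2$ from $S_a$. All other brackets are then negative at $y''$, and the answer is correct. This proves the claim.

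At most $k$ vectors are exposed in total. So at most $m/4$ schedules have more than $\ell/256$ exposed vectors. The blind run is independent of $j^*$, so with probability at least $3/4$, schedule $j^*$ is not one of them. The exposed part of $\zeta_{j^*}$ then has norm at most $r/32$ at all times. Apply Lemma~\ref{lem:frame} to the remaining part. With probability at least $3/4-o(1)$, we have $\ip{\zeta_{j^*}}{\tilde z_i}<r^2/16$ for all $i\le k$, and thus
\[
\frac{h(\tilde z_i,\tilde u_i)}{1+\nu}<\frac{r^2}{32}-\frac{r^2}{16}+2\bar r^2=0.
\]
By Lemma~\ref{lem:blind}, the average cost is at least $k/2\ge cmN$ whenever $\eps<\bar r^2/(36k^2)$. To conclude, note that $\bar r^2/k^2\ge c\sigma^2m^{-2}N^{-10}$ and $\nu\ge c(mN)^{-2}$. \qed

\subsection{Proof of Lemma~\ref{lem:sep}}\label{ap:sepl}
\paragraph{Constant momenta.}
At least half of the momenta lie in $[\underline\beta,\underline\beta+1/2]$ for some $\underline\beta\in\{0,1/2\}$. Keep those, and take $a=1/3$ and $t^*=\frac3{16}(\frac{12}5-\underline\beta)$. Then $t_1=3/4$ and $t_2=\frac3{16}(3-\beta)\ge t^*+\frac3{160}$. Also $\frac34t_2\le t^*$, so $t_3=t^*$. The second iterates are at distance at least $\sigma/60$ from each other, from $t_1$ and from $t^*$. So we can take $n_j=2$.

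\paragraph{Restart periods.}
Take $t^*=1/2$ and $a\in[\frac1{32m^2},\frac1{16m^2}]$, and put $n_P=P+1$ for period $P$. By Lemma~\ref{lem:clock}, all iterates with $n\le2m$ are at least $3/4$.

As long as the iterates exceed $t^*$, the $i$-th decrement within a period is at least $ai/8$. This follows by induction from $\frac{i-1}{i+2}\cdot\frac i4+1\ge\frac{i+1}4$. A full period therefore decreases $t$ by at least $am^2/16\ge1/512$, and every run reaches $t^*$ within $600m$ iterations.

Before it reaches $t^*$, the $n$-th iterate of any schedule is given by a polynomial in $1/(1+a)$ of degree $n$, with leading coefficient $\prod_{i=1}^{n-1}(1+\beta_i)$. Different times thus give different polynomials. Let $\Pi_l=\prod_{i=1}^l(1+\bar\beta_i)$. At time $P+1$, the leading coefficient for period $P'$ is
\[
\Pi_{P-1}\ \text{ if }P'=P,\qquad\Pi_P\ \text{ if }P'>P,\qquad\Pi_{P'-1}\Pi_{P-P'}\ \text{ if }P'<P.
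\]
Since $\bar\beta_i$ is strictly increasing for $i\ge1$, the second is larger than the first and the third is smaller. The polynomial of period $P$ at time $P+1$ therefore differs from all the others. Only finitely many are involved, so the required distances are all positive for all but finitely many values of $a$. \qed

\end{document}
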